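# The Worst-Case Excess Delay of Shiryaev's Rule under State-Dependent Change Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented hidden Markov model (HMM) of Ford, James and Molloy admits change priors whose hazard depends on the pre-change state. This paper measures how far Shiryaev's threshold rule can fall short of optimal under such priors. Suppose that each post-change observation carries at least $I$ nats, that log-likelihood overshoots have mean at most $\kappa$, and that the mean time to change is at most $L$ from every state. As the false alarm level $\alpha\to0$ with $\alpha\log L\to\beta$, the excess delay is at most $(\beta+e^{-1-\beta}+\kappa(1+\beta)+o(1))/I$. A six-state example shows that $\beta+e^{-1-\beta}$ is best possible as $\kappa\to0$, even if the threshold is tuned to the model and randomised. For $\beta=0$ the constant is $1/e$, and priors independent of the data already approach it. With no assumption on the observations, the supremum of the best threshold's excess Bayes cost, over models and delay penalties $c$ with $cL\le\lambda$, is exactly $1-\lambda^{-1}\log(1+\lambda)$.

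## 1 Introduction

In Bayesian quickest change detection (QCD), an alarm is to be raised soon after a random change time, with a small probability of raising it early. Shiryaev's rule raises it when the posterior probability of no change falls below a constant. The rule is exactly optimal for independent observations and a geometric prior [2].

Under other priors and dependent data, the known guarantees are mainly asymptotic. First-order optimality holds under stability conditions on the likelihood ratio and tail conditions on the prior [3, 4]. A higher-order expansion of the rule's delay is available for HMMs with a geometric prior [5]. Exactly optimal rules are known to use state-dependent thresholds for observed Markov chains [6] and, under ordering assumptions, switching curves for phase-type priors [7]. Change times that depend on the data or on a hidden state appear in [8, 9]. To our knowledge, no sharp bound on the loss from a constant threshold, uniform over priors, has been given.

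Ford, James and Molloy [1] place the pre-change and post-change states in one augmented chain and state that Shiryaev's rule is exactly optimal for HMMs with a geometric prior. They also suggest relaxing the prior so that the hazard depends on the pre-change state [1, Remark 1]. We determine how much optimality survives that relaxation. The contributions are:

- A non-asymptotic bound on the excess delay for uniformly informative observations, involving the prior only through $\alpha\log L$ (Theorem 1).
- Lower bounds for every tuned or randomised threshold, which match the upper bound for weak signals and small $\alpha$ (Theorems 2 and 3).
- The exact worst-case excess Bayes cost when the observations are unrestricted (Theorem 4).

We do not use the optimality theorem of [1], whose Lemma 2 applies a fixed-time identity at a stopping time. Theorems 2 and 3 use observations for which Shiryaev's own theorem applies when the hazard is constant, so the loss is due to the prior alone. Two tools are borrowed: Wald's overshoot argument [10], and the change-of-measure bound on delay in [11, 3].

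## 2 Bayesian HMM QCD with State-Dependent Priors

### 2.1 State and Observation Process

Let $Z_k$, $k\ge0$, be a time-homogeneous Markov chain with $N_b$ pre-change states and $N_a$ post-change states. It starts in the first set and never leaves the second. For $k\ge1$ it emits $y_k$ with density $b(\cdot,Z_k)$. Let $\mathcal F_k$ be generated by $y_1,\dots,y_k$ and an independent random seed.

### 2.2 Change Time Prior

The change time $\nu$ is the first time that $Z_k$ is post-change. Each pre-change state has its own *hazard*, the probability of changing at the next step. We assume that
$$L\triangleq\max_{i\le N_b}E[\nu\mid Z_0=i]<\infty .$$
A constant hazard $\rho$ gives the geometric prior and $L=1/\rho$. Define
$$M_k=P(\nu>k\mid\mathcal F_k),\qquad \Lambda_k=\log\frac{1-M_k}{M_k},\qquad r_k=P(\nu=k\mid\nu\ge k,\mathcal F_{k-1}).$$

### 2.3 Threshold Rules

For a stopping time $\tau\ge1$, write
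$$D(\tau)=E(\tau-\nu)^+,\qquad \mathrm{PFA}(\tau)=P(\tau<\nu),\qquad J(\tau)=cD(\tau)+\mathrm{PFA}(\tau).$$
Let $J^*=\inf_\tau J(\tau)$ and $D^*(\alpha)=\inf\{D(\tau):\mathrm{PFA}(\tau)\le\alpha\}$. Shiryaev's rule is
$$\tau_h=\inf\{k\ge1:M_k\le h\}=\inf\{k\ge1:\Lambda_k\ge H\},\qquad H=\log\frac{1-h}{h}.$$
For $h>0$ it is finite almost surely, and $\mathrm{PFA}(\tau_h)=EM_{\tau_h}\le h$. As $h$ grows, its delay decreases and its false alarm probability increases.

Let $D^{\rm thr}(\alpha)$ be the infimum of $D(\tau_h)$ over random thresholds $h$, independent of the process, with overall false alarm probability at most $\alpha$. The law of $h$ may depend on the model. Then
$$D^*(\alpha)\le D^{\rm thr}(\alpha)\le D(\tau_\alpha).$$

### 2.4 Informative Observations

Let $f^{(k)}$ be the density of $y_k$ given $\mathcal F_{k-1}$ and $\nu>k$. For $B\subseteq\{1,\dots,k\}$ with $P(\nu\in B\mid\mathcal F_{k-1})>0$, let $g^{(k)}$ be its density given $\mathcal F_{k-1}$ and $\nu\in B$. Put $\ell_k=\log(g^{(k)}/f^{(k)})(y_k)$.

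The model is *$(I,\kappa)$-regular* if these two densities always have the same support and, under $g^{(k)}$,
$$E\ell_k\ge I>0,\qquad E(\ell_k-x)^+\le\kappa\,P(\ell_k\ge x)\quad\text{for all }x\ge0. \tag{1}$$
Where $\nu>k$ is impossible, $f^{(k)}$ may be any density with these properties. Taking $x=0$ shows that $I\le\kappa$. Bayes' rule gives
$$\frac{M_k}{P(\nu\in B\mid\mathcal F_k)}=(1-r_k)\,e^{-\ell_k}\,\frac{M_{k-1}}{P(\nu\in B\mid\mathcal F_{k-1})}. \tag{2}$$

Two classes of models are regular.

*Separated emissions.* Suppose that the emission densities are positive, and that $b(y,j)\le e^\kappa b(y,i)$ for post-change $j$ and pre-change $i$. Suppose also that every post-change mixture has Kullback–Leibler divergence at least $I$ from every pre-change mixture. Then (1) holds for every transition matrix.

*Two-density models.* Here $f^{(k)}=f_0$ and $g^{(k)}=f_1$ always, for a pair satisfying (1). We write $P_0,P_1$ for the two i.i.d. laws and take $I=E_1\ell_1$. In this case
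$$\Lambda_k=\bar\Lambda_k+\ell_k,\qquad \bar\Lambda_k=\log\frac{e^{\Lambda_{k-1}}+r_k}{1-r_k}. \tag{3}$$
With a constant hazard, this is Shiryaev's original problem.

## 3 Main Results

### 3.1 Overshoot Estimates

**Lemma 1.** *Let $S_n$ be a sum of adapted increments whose conditional laws satisfy (1), with $S_0=0$. For $x\ge0$, let $T=T_x=\inf\{n\ge1:S_n\ge x\}$. Then $I\,ET\le x+\kappa$ and $ES_T\le x+\kappa$.*

*Proof.* On $\{T\ge n\}$ we have $x-S_{n-1}\ge0$, so (1) gives $E[S_n-x;\,T=n]\le\kappa P(T=n)$. Hence $I\,E(T\wedge n)\le ES_{T\wedge n}\le x+\kappa$, and monotone convergence gives the first claim. Summing the overshoot inequality over $n$ gives the second. ∎

**Lemma 2.** *In a two-density model, fix $h\in(0,1)$, $\delta\ge0$, a time $j$, and an event $G\in\mathcal F_{j-1}$ on which $\tau_h\ge j$. Suppose that, on $G$, $\bar\Lambda_k\le H+\delta$ for $j\le k\le\tau_h$. Then*
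$$P(G,\ \tau_h<\nu)\ge h\,e^{-\kappa-\delta}\,P(G,\ \nu=j).$$

*Proof.* Write $\tau=\tau_h$. Since $M_\tau=(1-M_\tau)e^{-\Lambda_\tau}$,
$$P(G,\tau<\nu)=E[e^{-\Lambda_\tau};G,\nu\le\tau]\ge E[e^{-\Lambda_\tau};G,\nu=j].$$
By (1), $E_1(\ell_1-x)^+\le(\kappa+\delta)P_1(\ell_1\ge x)$ for all $x\ge-\delta$. Summing overshoots as in Lemma 1 gives $E[\Lambda_\tau\mid G,\nu=j]\le H+\kappa+\delta$. Apply Jensen's inequality and $e^{-H}\ge h$. ∎

### 3.2 An Upper Bound for All Priors

For $\beta\ge0$, define
$$\varphi(\beta)\triangleq\max_{x\ge0}\{xe^{-x}+\beta(1-e^{-x})\}=\beta+e^{-1-\beta}.$$
The maximum is attained at $x=1+\beta$.

**Theorem 1.** *Consider an $(I,\kappa)$-regular model. Let $0<h\le1/2$ and $\beta=h\log L$. Every stopping time $\sigma$ satisfies*
$$D(\tau_h)\le D(\sigma)+\frac{\mathrm{PFA}(\sigma)}{h}\,\Delta(h),\qquad \Delta(h)=\frac{\varphi(\beta)+(1+\beta)\big(\kappa+Ch\log(1/h)\big)}{I}, \tag{4}$$
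*where $C$ depends only on $I$ and $\kappa$. Consequently:*

*(a) $D(\tau_\alpha)-D^*(\alpha)\le\Delta(\alpha)$ for $\alpha\le1/2$.*

*(b) If $c\to0$ and $c\log L\to0$ with $I,\kappa$ fixed, then $\inf_hJ(\tau_h)-J^*\le c\,(e^{-1}+\kappa+o(1))/I$.*

*Proof.* We may assume that $\sigma$ is finite. Write $\tau=\tau_h$ and $q=E[M_\sigma;\sigma<\tau]\le\mathrm{PFA}(\sigma)$. Then $D(\tau)-D(\sigma)\le R_1+R_2$, where
$$R_1=E[\tau-\sigma;\ \nu\le\sigma<\tau],\qquad R_2=E[\tau-\nu;\ \sigma<\nu\le\tau].$$

*Step 1: changes no later than $\sigma$.* Condition on $\mathcal F_s$, on the event $\{\sigma=s<\tau\}$. Put $m=M_s$ and $x=H-\Lambda_s>0$, and suppose first that $m<1$.

Let $P'$ be the law conditioned further on $\nu\le s$. Take $B=\{1,\dots,s\}$, $S_n=\ell_{s+1}+\dots+\ell_{s+n}$ and $T=T_x$. By (2), $\Lambda_{s+n}\ge\Lambda_s+S_n$, so $\tau\le s+T$. Since $1-m=me^{H-x}\le(m/h)e^{-x}$, Lemma 1 gives
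$$I\,E[\tau-s;\ \nu\le s\mid\mathcal F_s]\le\frac mh\,(xe^{-x}+\kappa). \tag{5}$$

Equation (2) also gives
$$P(\nu>s+n,\ \tau>s+n\mid\mathcal F_s)\le E[M_{s+n};T>n\mid\mathcal F_s]\le m\,E'[e^{-S_n};T>n].$$
The process $e^{-S_n}$ is a $P'$-martingale, and $E'e^{-S_T}\ge e^{-x-\kappa}$ by Lemma 1 and Jensen's inequality. Therefore
$$E'[e^{-S_n};T>n]=1-E'[e^{-S_T};T\le n]\le1-e^{-x-\kappa}+e^{-x}P'(T>n).$$
Markov's inequality and Lemma 1 now yield
$$P(\nu>s+n,\ \tau>s+n\mid\mathcal F_s)\le m\Big(1-e^{-x}+\kappa+\frac{1+\kappa}{nI}\Big). \tag{6}$$
If $m=1$, then (5) and (6) hold trivially, with $x=\infty$ and $xe^{-x}=0$.

*Step 2: changes after $\sigma$.* The event $\{\sigma<j\le\tau\}$ lies in $\mathcal F_{j-1}$. Taking $B=\{j\}$ in (2) gives $\Lambda_k\ge\log r_j+\ell_j+\dots+\ell_k$ for $k\ge j$. Apply Lemma 1 conditionally on $\mathcal F_{j-1}$ and $\nu=j$, and sum over $j$:
$$IR_2\le E[H+\kappa+\log(1/r_\nu);\ \sigma<\nu\le\tau].$$
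By the definition of $r_j$ and the Markov property,
$$E[1/r_\nu;\ \sigma<\nu\le\tau]\le\sum_jP(\sigma<j\le\tau,\ \nu\ge j)\le E[(\nu-\sigma)^+;\sigma<\tau]\le Lq.$$
Let $F=\{\sigma<\nu\le\tau,\ r_\nu<h^2\}$. On $F$ use $\log(1/r_\nu)\le\log L+1/(Lr_\nu)$. On the rest of $\{\sigma<\nu\le\tau\}$ use $\log(1/r_\nu)\le2\log(1/h)$. This gives
$$IR_2\le q\,\big(3\log(1/h)+\kappa+1\big)+P(F)\log L. \tag{7}$$

*Step 3: the probability of $F$.* Take $n=\lceil1/h\rceil$. The part of $F$ with $\nu\le\sigma+n$ has probability at most $nh^2q\le2hq$. The remaining part is bounded by (6). With $m$ and $x$ evaluated at $\sigma$,
$$P(F)\le E[m(1-e^{-x});\sigma<\tau]+q\Big(\kappa+2h+\frac{(1+\kappa)h}{I}\Big).$$
Insert this in (7), use $\log L=\beta/h$, and add the expectation of (5). The terms involving $x$ combine to
$$\frac1h\,E\big[m\{xe^{-x}+\beta(1-e^{-x})\};\ \sigma<\tau\big]\le\frac qh\,\varphi(\beta).$$
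The other terms total at most $(q/h)(1+\beta)(\kappa+Ch\log(1/h))$. This proves (4).

Part (a) is the case $h=\alpha$. For (b), fix $\eta>0$ and take $h=c(e^{-1}+\kappa+\eta)/I$. Eventually $c\Delta(h)\le h$, and then (4) gives $J(\tau_h)\le J(\sigma)+h$ for every $\sigma$. ∎

### 3.3 A Matching Lower Bound

A constant threshold spreads its false alarms almost evenly over all histories. A better rule spends them where further evidence is slow to arrive. Concentrating them on a fraction $p$ of histories saves $p\log(1/p)$ nats, which is largest at $p=1/e$.

In this subsection and the next, $f_0,f_1$ are Lebesgue densities with common support that satisfy (1) with $I=E_1\ell_1$ and $\kappa\le1/4$. Set
$$d=\sqrt{I\log(1/I)},\qquad n=\lceil d^{-1}\log(1/I)\rceil,$$
so that $e^{-nd}\le I$ and $In\le d+I$. Given $\beta\ge0$, set
$$p=e^{-1-\beta},\qquad z=\frac1{p+I},\qquad \frac m{1-m}=\alpha z.$$
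All $o(1)$ terms refer to $\alpha\to0$ and are uniform in the threshold.

**Theorem 2.** *For each $\beta\ge0$ there are two-density models, indexed by $\alpha$, with $N_b=5$, $N_a=1$ and $\alpha\log L\to\beta$, such that $I\,D^*(\alpha)\le d+I$ and*
$$\liminf_{\alpha\to0}\ I\,\big(D^{\rm thr}(\alpha)-D^*(\alpha)\big)\ge\varphi(\beta)-C_\beta(\kappa+d).$$
*Here $C_\beta$ depends only on $\beta$. For $\beta=0$ and $c=eI\alpha$, the same models satisfy*
$$\liminf_{\alpha\to0}\ \frac Ic\,\big(\inf_hJ(\tau_h)-J^*\big)\ge e^{-1}-C_0(\kappa+d).$$

*Proof.* Choose a set $U$ with $\int_Uf_0=p$, and let $\rho=\exp(-\beta/\alpha-\alpha^{-1/2})$. The chain starts in state 1, and the post-change state emits $f_1$. The pre-change states are as follows.

| State | Emission | Hazard | Next state if no change |
|---|---|---|---|
| 1 | $f_0$ | $0$ | 2 with probability $p$, otherwise 3 |
| 2 | $f_0\mathbf 1_U/p$ | $1-m$ | 4 |
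| 3 | $f_0\mathbf 1_{U^c}/(1-p)$ | $1-m$ | 5 |
| 4 | $f_0$ | $\rho$ | 4 |
| 5 | $f_0$ | $1-e^{-d}$ | 5 |

This is a two-density model, and $L=1/\rho$ for small $\alpha$. Call $\{y_1\in U\}$ the slow branch.

*Step 1: a competing rule.* Let $\sigma=2$ on the slow branch and $\sigma=2+n$ otherwise. Then $\mathrm{PFA}(\sigma)\le m(p+I)\le\alpha$ and $D(\sigma)\le n$. This proves the bound on $D^*(\alpha)$.

*Step 2: false alarms of a threshold.* Let $0<h\le m$. By (3), $\bar\Lambda_2\le H$, and $\bar\Lambda_k\le H+e^{-H}+d$ for $2<k\le\tau_h$. Lemma 2 with $j=2$ gives
$$\mathrm{PFA}(\tau_h)\ge(1-o(1))\,e^{-\kappa-d}\,h. \tag{8}$$

*Step 3: delay when $\nu=2$.* Condition on the slow branch in this step and the next. For $k\ge3$, (3) gives
$$\Lambda_k-\Lambda_{k-1}\le\ell_k+2\rho+\rho e^{-\Lambda_{k-1}}.$$
Moreover,
$$\sum_{k\ge3}\rho\,E[e^{-\Lambda_{k-1}};\nu=2]\le\sum_{k\ge3}\rho\,EM_{k-1}=m.$$
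Since $H-\bar\Lambda_2\ge\log(m/h)$, Wald's identity yields
$$(I+2\rho)\,E[\tau_h-1\mid\nu=2]\ge\log(m/h)-\frac m{1-m}. \tag{9}$$

*Step 4: delay when $\nu>2$.* Fix $\eta\in(0,1/2)$ and let $u=\lfloor(1-2\eta)\log L/I\rfloor$. Write $S_k=\ell_1+\dots+\ell_k$. For $j>2$, changing measure on $y_j,\dots,y_{j+u}$ gives
$$P(j\le\tau_h\le j+u\mid\nu=j)\le P_1\big(S_{u+1}>(1-\eta)\log L\big)+L^{1-\eta}P_0(j\le\tau_h\le j+u\mid y_1\in U).$$
The first term tends to zero by the law of large numbers. Since $P(\nu=j\mid\nu>2)\le1/L$, averaging over $j$ gives
$$P(\nu\le\tau_h\le\nu+u\mid\nu>2)\le o(1)+L^{-\eta}(u+1)=o(1).$$
Within the branch, $P(\nu>2)=m$ and $P(\tau_h<\nu)\le h$. Hence
$$E[(\tau_h-\nu)^+;\nu>2]\ge u\,(m-h-o(\alpha)). \tag{10}$$

*Step 5: averaging over thresholds.* Put $w=\min(h,m)/\alpha$. We have $m/\alpha\to z$ and $\alpha Iu\to(1-2\eta)\beta$, with $\eta$ arbitrary. Thus (8)–(10) give
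$$\begin{aligned}\mathrm{PFA}(\tau_h)/\alpha&\ge(1-o(1))\,e^{-\kappa-d}\,w,\\ I\,D(\tau_h)&\ge(1-o(1))\,p\log(z/w)+\beta p(z-w)-I-o(1).\end{aligned} \tag{11}$$
By monotonicity these bounds also hold for $h>m$. The threshold $h=0$ has infinite delay.

A random threshold with false alarm probability at most $\alpha$ therefore has $Ew\le e^{\kappa+d}+o(1)$. The delay bound in (11) is convex and decreasing in $w$. By Jensen's inequality and Step 1,
$$I\big(D^{\rm thr}(\alpha)-D^*(\alpha)\big)\ge p\log z-p(\kappa+d)+\beta p(z-e^{\kappa+d})-d-2I-o(1).$$
Now $p\log z\ge p(1+\beta)-I$, $pz\ge1-I/p$ and $I\le\kappa$. So the right side is at least $\beta+p-C_\beta(\kappa+d)-o(1)$, which is the first claim.

For $\beta=0$ and $c=eI\alpha$, we have $(I/c)J=I\,D+p\,\mathrm{PFA}/\alpha$. Using (11) and minimising over $w>0$ gives
$$(I/c)J(\tau_h)\ge p\log z-p(\kappa+d)+p-I-o(1).$$
Step 1 gives $(I/c)J(\sigma)\le d+I+p$, and the second claim follows. ∎

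### 3.4 Priors Independent of the Data

In Theorem 2 the first observation reveals the future hazard. The constant $1/e$ does not require this.

**Theorem 3.** *There are models, indexed by $\alpha$, in which every pre-change state emits $f_0$, the post-change state emits $f_1$, and $\alpha\log L\to0$, such that*
$$\liminf_{\alpha\to0}\ I\,\big(D^{\rm thr}(\alpha)-D^*(\alpha)\big)\ge e^{-1}-C'(\kappa+d)$$
*for an absolute constant $C'$.*

*Proof.* Take $p=1/e$ and $K=\lceil1/\alpha\rceil$. Use the deterministic hazards
$$r_1=p,\qquad r_2=\dots=r_K=0,\qquad r_{K+1}=1-m,\qquad r_k=1-e^{-d}\quad(k>K+1).$$
A chain with $K+2$ pre-change states realises them, and $L\le K+1+(1-e^{-d})^{-1}$. For $k\le K$ we have $\Lambda_k=a+S_k$, where $a=\log(p/(1-p))\in(-1,0)$. Put $\Theta=\log(1/\alpha)-a$.

*Step 1: a competing rule.* Let $\sigma=\tau_m$ if $\tau_m\le K$, and $\sigma=K+1+n$ otherwise. Then
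$$\mathrm{PFA}(\sigma)\le\frac m{1-m}\,P(\nu\le\sigma\le K)+mI\le\alpha.$$
Lemma 1 gives
$$I\,D(\sigma)\le p(\Theta-\log z+\kappa)+In. \tag{12}$$

*Step 2: delay of a threshold.* Let $h=\alpha w\in[\alpha^2,\sqrt\alpha]$ and $x=H-a=\Theta-\log w+o(1)$. With $\gamma=\int\sqrt{f_0f_1}<1$, Markov's inequality gives $P_1(T_x>k)\le e^{x/2}\gamma^k$. Hence $\sum_{k\ge K}P_1(T_x>k)=o(1)$.

We have $\tau_h\ge T_x\wedge K$, and Wald's identity gives $I\,E_1T_x\ge x$. The event $\{\nu=1\}$ alone therefore gives
$$I\,D(\tau_h)\ge p(\Theta-\log w)-I-o(1). \tag{13}$$

*Step 3: false alarms of a threshold.* By Lemma 1 and Jensen's inequality, false alarms up to time $K$ have probability
$$p\,E_1[e^{-a-S_{T_x}};T_x\le K]\ge p\,h\,(e^{-\kappa}-o(1)).$$
For later false alarms, let $G=\{\tau_h>K,\ \Lambda_K\le\log m\}$. The maximal inequality for $e^{S_k}$ and Markov's inequality give
$$P_0(G)\ge1-e^{-x}-\gamma^K/\sqrt m=1-o(1).$$
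On $G$ we have $\bar\Lambda_{K+1}\le\log(1/m)$. Lemma 2 thus applies to the threshold $\min(h,m)$, with $j=K+1$ and $\delta=d+o(1)$. Since $\tau_h\le\tau_{\min(h,m)}$,
$$P(G,\tau_h<\nu)\ge(1-p-o(1))\,e^{-\kappa-d}\min(h,m).$$
Adding the two contributions, there is $\theta=e^{\kappa+d}+o(1)$, independent of $h$, with
$$\theta\,\mathrm{PFA}(\tau_h)/\alpha\ge pw+(1-p)\min(w,z). \tag{14}$$

*Step 4: averaging over thresholds.* For every $w>0$,
$$-\log w+pw+(1-p)\min(w,z)\ge1.$$
For $w\le z$ this says $w-\log w\ge1$. For $w>z$ it follows from $w/e\ge\log w$ and $(1-p)z\ge1$, the latter because $I\le1/4$. Hence (13) and (14) give
$$I\,D(\tau_h)+p\theta\,\mathrm{PFA}(\tau_h)/\alpha\ge p(\Theta+1)-I-o(1). \tag{15}$$

This extends to all thresholds by monotonicity. For $h<\alpha^2$, the first term on the left is at least $2p\log(1/\alpha)-O(1)$. For $h>\sqrt\alpha$, the second is at least $p^2\alpha^{-1/2}$.

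Average (15) over any random threshold with false alarm probability at most $\alpha$, and subtract (12):
$$I\big(D^{\rm thr}(\alpha)-D^*(\alpha)\big)\ge p(\log z+1-e^{\kappa+d}-\kappa)-d-2I-o(1).$$
Since $p\log z\ge e^{-1}-I$, the theorem follows. ∎

### 3.5 Unrestricted Observations

Without regularity, the loss can be on the scale of $L$ itself. It can again be found exactly.

**Theorem 4.** *For every $\lambda>0$, the supremum of $\inf_hJ(\tau_h)-J^*$, over all models and penalties with $cL\le\lambda$, equals $1-\lambda^{-1}\log(1+\lambda)$.*

*Proof.* For the upper bound, fix $\sigma$ and draw $h$ independently, with $h/(1-h)$ uniform on $[0,\lambda]$. Then $(1-t)P(h<t)\le t/\lambda$ for $t\in[0,1]$. Since $D(\tau)=E\sum_{k<\tau}(1-M_k)$,
$$cD(\tau_h)-cD(\sigma)\le c\,E\sum_{k\ge\sigma}(1-M_k)\mathbf 1\{h<M_k\}\le\frac c\lambda\,E(\nu-\sigma)^+\le\mathrm{PFA}(\sigma).$$
The averaged cost is therefore at most $J(\sigma)+Eh$, and $Eh=1-\lambda^{-1}\log(1+\lambda)$. The infimum over fixed thresholds is no larger.

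For the lower bound, let $c\to0$ and put
$$v=\lceil c^{-1/2}\rceil,\qquad K=\lfloor\lambda/c\rfloor-v-1,\qquad h_0=\frac\lambda{1+\lambda}.$$
The first observation reveals a regime $i$, and later observations are constant. Regime $i$ has probability $q_i=1/(\lambda(v-i))$ for $1\le i\le vh_0$. The sum of these tends to $\lambda^{-1}\log(1+\lambda)<1$, and regime 0 takes the remaining probability.

In regime $i$, the survival probability $M_k$ starts at $M_1=1$ and falls by $1/v$ per step to zero, pausing for $K$ steps at level $i/v$. A finite chain recording the regime and the time realises this, with $cL\le\lambda$.

The rule $\tau_h$ has false alarm probability at least $h-1/v$, and it waits through the pause whenever $i/v>h$. Uniformly in $h\in[0,1]$,
$$J(\tau_h)\ge h-\frac1v+cK\sum_{vh<i\le vh_0}q_i\Big(1-\frac iv\Big)=h+(h_0-h)^++o(1)\ge h_0-o(1).$$
Stopping on first reaching level $i/v$ costs at most
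$$cv+\sum_iq_i\,\frac iv\ \longrightarrow\ \int_0^{h_0}\frac{t\,dt}{\lambda(1-t)}=\frac{\log(1+\lambda)-h_0}{\lambda}.$$
The difference between these two bounds tends to $1-\lambda^{-1}\log(1+\lambda)$. ∎

## 4 Example

Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$ with $0<\mu\le1/5$. Under $f_1$, the log-likelihood ratio is $\mathcal N(I,\mu^2)$ with $I=\mu^2/2$. The mean excess of a Gaussian variable decreases with the level, so (1) holds with $\kappa=\mu+\mu^2/2$.

Consider two-density models with this pair, and let $\alpha\to0$ with $\alpha\log L\to\beta$. By Theorems 1 and 2, the worst limiting excess delay is
$$\frac{2(\beta+e^{-1-\beta})}{\mu^2}+O_\beta\Big(\frac{\sqrt{\log(1/\mu)}}{\mu}\Big)\quad\text{samples}.$$
This expression applies both to the standard threshold $h=\alpha$ and to the best randomised threshold. Tuning therefore gains nothing at leading order in the worst case.

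In the models of Theorem 2, the optimal delay is only $O(\mu^{-1}\sqrt{\log(1/\mu)})$. The ratio $D^{\rm thr}/D^*$ is thus unbounded over six-state models, at arbitrarily small false alarm levels.

## 5 Discussion

Exact optimality of a constant threshold does not extend to the priors suggested in [1]. For regular observations, an additive guarantee replaces it. When $\alpha\to0$ and $\alpha\log L\to0$, the loss is at most $1/e+\kappa+o(1)$ nats, and $1/e$ cannot be lowered. The condition on $L$ is needed for this bound, since the sharp weak-signal constant $\varphi(\beta)$ increases without limit.

The upper and lower bounds for regular models meet only as $\kappa\to0$, so the exact worst case for a fixed strong signal remains open. Regularity also excludes models in which an observation can carry arbitrarily little information about the change. For those models, Theorem 4 still applies.

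## References

[1] J. J. Ford, J. James and T. L. Molloy. Exactly optimal Bayesian quickest change detection for hidden Markov models. arXiv:2009.00150.

[2] A. N. Shiryaev. *Optimal Stopping Rules*. Springer, 1978.

[3] A. G. Tartakovsky and V. V. Veeravalli. General asymptotic Bayesian theory of quickest change detection. *Theory Probab. Appl.* 49(3), 2005.

[4] A. G. Tartakovsky. On asymptotic optimality in sequential changepoint detection: non-iid case. arXiv:1510.03827.

[5] C.-D. Fuh and A. G. Tartakovsky. Asymptotic Bayesian theory of quickest change detection for hidden Markov models. *IEEE Trans. Inform. Theory* 65(1), 2019.

[6] B. Yakir. Optimal detection of a change in distribution when the observations form a Markov chain with a finite state space. *IMS Lecture Notes–Monograph Series* 23, 1994.

[7] V. Krishnamurthy. Bayesian sequential detection with phase-distributed change time and nonlinear penalty: a POMDP lattice programming approach. *IEEE Trans. Inform. Theory* 57(10), 2011.

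[8] G. V. Moustakides. Sequential change detection revisited. *Ann. Statist.* 36(2), 2008.

[9] A. Cooper and S. Meyn. Quickest change detection using mismatched CUSUM. arXiv:2409.07948.

[10] A. Wald. *Sequential Analysis*. Wiley, 1947.

[11] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44(7), 1998.
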